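\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Jf}{J^*_{\mathrm{fin}}}
\newcommand{\Jc}{J^*_{\mathrm{cnt}}}
\newcommand{\Jr}{J^*_{\mathrm{reg}}}
\newcommand{\uW}{\underline{W}}

\title{Sequential Stochastic Control Problems with Bounded Measurable Costs Are Nearly Static Reducible If and Only If Finite-Action Policies Are Near Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

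\begin{document}
\maketitle

\begin{abstract}
A sequential stochastic control problem, with one agent or several, can be rewritten with independent measurements once each measurement is passed through a channel dominated by a fixed measure, for instance by adding Gaussian noise. We determine what this costs as the noise vanishes. Let the horizon be finite, let the spaces, kernels and cost be Borel, and let the cost be bounded or satisfy a two-sided growth condition. Then, for every vanishing dominated noise, the optimal cost converges to the optimal cost over policies that use finitely many actions, and no dominated channel does better. This limit can exceed the original optimal cost even if the cost is bounded and continuous and the action spaces are convex. The theorem of Hogeboom-Burr and Y\"uksel asserting equality in that case is therefore false as stated. We show that a gap requires an uncountable set of actions, each of which beats all the others by a fixed margin under some belief, and we give a sharp bound on the gap in terms of these margins. This yields continuity conditions, checked one action at a time and free of convexity, under which there is no gap. We also treat bounded discounted costs, and decentralized control of diffusions with bounded continuous data and Lipschitz dynamics, where the noiseless problem is defined through sampled policies.
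\end{abstract}

\section{Introduction}

A control problem is much easier to analyze when its measurements do not depend on the policy, and a change of measure is the standard way to arrange this. Fleming and Pardoux \cite{FP} used it for partially observed diffusions, and Borkar \cite{Bor} for partially observed Markov decision processes (POMDPs). In team theory it is Witsenhausen's static reduction \cite{Wit88}. The method needs the conditional laws of each measurement to be absolutely continuous with respect to one reference measure. This usually fails for noiseless sensors and for exactly observed actions.

Hogeboom-Burr and Y\"uksel \cite{HY} asked whether the condition can always be enforced at an arbitrarily small loss, by adding a little noise to the measurements. Write $J^*$ for the optimal cost, and $J^*_m$ for the optimal cost under Gaussian noise of variance $1/m$. Their main result \cite[Theorem 3.5]{HY} asserts that $J^*_m\to J^*$ for arbitrary Borel measurement kernels, provided that the cost is bounded and continuous and the action spaces are convex subsets of Euclidean spaces. They first treat weakly continuous kernels \cite[Theorem 3.4]{HY}.

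The assertion for arbitrary kernels is false. Proposition \ref{counter} gives a two-stage problem with classical information that meets its hypotheses and has $J^*=0$ and $J^*_m\ge 1/2$ for all $m$. This leaves two questions: what is the limit, and when is it $J^*$? We answer them for finite-horizon problems on Borel spaces, under a growth condition (G) which admits every bounded Borel cost and the usual quadratic costs.

\begin{itemize}
\item[(i)] \emph{The limit} (Theorem \ref{limit}). With no continuity or convexity assumption, the small-noise limit exists and equals the optimal cost $\Jf$ over policies with finitely many actions. It is the same for all vanishing dominated noises, and it is a lower bound for all dominated channels. Thus $\Jf=J^*$ is necessary and sufficient for the conclusion sought in \cite{HY}.
\item[(ii)] \emph{The obstruction} (Theorem \ref{gap}). The gap $\Jf-J^*$ is at most $\sum_i\Delta_i$, where $\Delta_i$ measures how much the $i$th decision maker can gain by hitting one of uncountably many targets exactly. The bound is attained.
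\item[(iii)] \emph{Conditions for no gap} (Theorem \ref{positive}). It suffices that each decision maker satisfy one of four conditions. For example, in Witsenhausen's intrinsic model it is enough that the measurement functions be continuous, and the cost upper semicontinuous, in each action separately. Compared with \cite[Theorem 3.4]{HY}, we need neither convex action spaces, nor Euclidean spaces, nor a bounded cost, nor joint continuity in the actions.
\end{itemize}
Section \ref{ext} extends (i) and (iii) to bounded discounted costs. It also proves a small-noise limit for decentralized controlled diffusions with bounded continuous data and Lipschitz dynamics, the limit being the noiseless optimal cost over sampled policies. Continuous-time versions were proposed as a further direction in \cite{HY}.

Three lines of earlier work are close to ours. The first concerns continuity of the optimal cost in the measurement channel. Y\"uksel and Linder \cite{YL} showed that it fails under weak convergence. Upper semicontinuity, and continuity along garblings, hold for single-stage problems and static teams with bounded continuous costs and convex action spaces \cite{YL,HY2}, \cite[Chapter 8]{YB}. For POMDPs, Demirci, Kara and Y\"uksel \cite{DKY} give explicit bounds in terms of the total variation distance between channels. That distance does not tend to zero when Gaussian noise is removed from a noiseless sensor.

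The second line concerns quantization. Saldi, Y\"uksel and Linder proved that finite models are near optimal for static and static reducible teams under continuity and convexity assumptions \cite{SYL17}, and that finite action sets are near optimal for weakly continuous Markov decision processes \cite{SYL16}. In \cite{SYL17} static reduction is a tool for quantization. By (i), the two approximation properties are equivalent.

The third line supplies ideas from outside control. Our lower bound uses exact simulation of a channel from a shared random codebook, as in \cite{HJMR,LE}. Our counterexample rests on the fact that a coupling dominated by a product measure cannot charge the diagonal when a marginal is nonatomic. The same fact is known to break the zero-temperature limit of entropic optimal transport for discontinuous costs \cite{Nutz,BDK}.

\section{Sequential Stochastic Control: The Model and Its Perturbations}

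All spaces are nonempty Borel subsets of Polish spaces, and all maps and kernels are Borel. There are $N$ decision makers (DMs), each acting once, in the order $1,\dots,N$. First an exogenous variable $h_0=\omega_0\in\Omega_0$ is drawn from a law $P$. At stage $i$, a hidden state and a measurement
\[
s^i=(x^i,y^i)\in\mathbb{X}^i\times\Y^i
\]
are drawn from a kernel $p^i(\cdot\,|\,h_{i-1})$, and DM $i$ then selects $u^i\in\U^i$. The histories just before and just after this action are
\[
g_i=(h_{i-1},s^i),\qquad h_i=(g_i,u^i).
\]
They range over the full product spaces. DM $i$ reads $y^{I_i}=(y^j)_{j\in I_i}$, where $I_i\subset\{1,\dots,i\}$ is a given nonempty set. The cost is a Borel function $c(h_N)\in[0,\infty)$.

We fix Polish spaces $\Z^i\supset\Y^i$, in which the perturbed measurements will lie. A policy $\gamma=(\gamma^1,\dots,\gamma^N)$ consists of kernels $\gamma^i$ on $\U^i$ given $\prod_{j\in I_i}\Z^j$. Its expected cost is $J(\gamma)$, and $J^*=\inf_\gamma J(\gamma)$.

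The model of \cite{HY} is the case with no hidden states, $I_i=\{i\}$, $\Z^i=\R^{k_i}$, and a cost depending only on $\omega_0$ and the actions. In Witsenhausen's intrinsic model \cite{Wit75}, all primitive randomness is placed in $\omega_0$, and $y^i=\eta^i(\omega_0,u^1,\dots,u^{i-1})$. For a POMDP one takes $I_i=\{1,\dots,i\}$. Each measurement is then perturbed once and remembered, so that perfect recall survives the perturbation.

\begin{definition}
A kernel $\gamma^i$ is \emph{finite-action} (\emph{countable-action}) if one finite (countable) set $A^i\subset\U^i$ has $\gamma^i(A^i|\by)=1$ for all $\by$. It is \emph{regular} if it is finite-action and $\by\mapsto\gamma^i(\{a\}|\by)$ is continuous for each $a\in A^i$. The infima of $J$ over policies all of whose components are of these types are denoted by $\Jf$, $\Jc$ and $\Jr$.
\end{definition}

Clearly
\begin{equation}\label{chain}
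J^*\le\Jc\le\Jf\le\Jr .
\end{equation}
A kernel can be realized as a Borel function of its argument and an independent uniform variable. By conditioning on these variables, we see that deterministic policies suffice for $J^*$, $\Jc$ and $\Jf$, and also in the perturbed problems defined next.

\subsection{Static Reduction through Dominated Channels}

A \emph{garbling} $\tau=(\tau^1,\dots,\tau^N)$ consists of kernels $\tau^i$ on $\Z^i$ given $\Y^i$. In the perturbed problem, $z^i$ is drawn from $\tau^i(\cdot|y^i)$ at stage $i$ using fresh randomness, and DM $i$ reads $z^{I_i}$ in place of $y^{I_i}$. The kernels $p^i$ and the cost are unchanged. We write $J_\tau(\gamma)$ for the expected cost and $J^*_\tau$ for its infimum.

The garbling is \emph{dominated} if there are probability measures $Q^i$ with $\tau^i(\cdot|y)\ll Q^i$ for all $y\in\Y^i$. In that case $\tau^i(dz|y)=f^i(y,z)Q^i(dz)$ with $f^i$ jointly Borel, and
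\begin{align*}
J_\tau(\gamma)&=\int c_\tau(\omega_0,z,u)\,P(d\omega_0)\prod_{i=1}^N Q^i(dz^i)\,\gamma^i(du^i|z^{I_i}),\\
c_\tau(\omega_0,z,u)&:=\int c(h_N)\prod_{i=1}^N f^i(y^i,z^i)\,p^i(ds^i|h_{i-1}).
\end{align*}
This is the static reduction of \cite{Wit88}: under the reference measure, $\omega_0,z^1,\dots,z^N$ are independent, whatever the policy.

A sequence of garblings $\tau_m$ is \emph{vanishing} if, for every $i$ and $y\in\Y^i$, the measures $\tau^i_m(\cdot|y)$ converge weakly to the point mass at $y$. Additive Gaussian noise of variance $1/m$ is dominated and vanishing. So is, on any space, rounding to the nearest of the first $m$ points of a dense sequence.

\begin{definition}
A problem is \emph{nearly static reducible} if the infimum of $J^*_\tau$ over all dominated garblings $\tau$ equals $J^*$.
\end{definition}

\begin{remark}\label{convention}
In \cite{HY}, $z^i$ also replaces $y^i$ as an argument of the later kernels. This makes no difference when the kernels depend only on $\omega_0$ and the actions, as in the intrinsic model. Otherwise it changes the system, and convergence can fail even for weakly continuous kernels. For example, let $\omega_0$ be a fair bit, $\Y^1=\Y^2=\R$, $\U^1=\U^2=[0,1]$, and
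\[
y^1=0,\qquad y^2=\omega_0|y^1|^{1/2},\qquad c=|u^2-\omega_0|.
\]
Then $J^*=1/2$. After the substitution, $z^2=m^{-1/4}\omega_0|\xi_1|^{1/2}+m^{-1/2}\xi_2$ with $\xi_1,\xi_2$ standard normal, and the cost of $u^2=1_{\{z^2>m^{-3/8}\}}$ tends to $0$. For this reason we let the noise affect only what the DMs read.
\end{remark}

\subsection{A Problem That Is Not Nearly Static Reducible}

\begin{proposition}\label{counter}
Let $\omega_0=(\theta,b)$, where $\theta$ is uniform on $[0,1]$ and $b\in\{0,1\}$ is an independent fair bit. Let $N=2$, $I_i=\{i\}$, $\U^1=\U^2=[0,1]$, and
\[
y^1=\theta,\qquad y^2=\big(\theta,\,u^1,\,b\,1_{\{u^1=\theta\}}\big),\qquad c=|u^1-\theta|+|u^2-b|.
\]
Then $J^*=0$, while $J^*_\tau\ge1/2$ for every garbling whose first channel is dominated.
\end{proposition}

\begin{proof}
Without noise, DM 1 plays $\theta$ and DM 2 plays the last coordinate of $y^2$, at zero cost.

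Now let $\tau^1$ be dominated by $Q^1$, and fix a deterministic policy. The law of $(\theta,z^1)$ is absolutely continuous with respect to $\mathrm{Leb}\otimes Q^1$. By Fubini's theorem, this product measure gives no mass to $\{\theta=\gamma^1(z^1)\}$. Hence $y^2=(\theta,\gamma^1(z^1),0)$ almost surely, and $u^2$ is independent of $b$. Therefore $E|u^2-b|=\frac12E[u^2]+\frac12E[1-u^2]=\frac12$.
\end{proof}

Here the cost is bounded and continuous, the action spaces are convex, and the two conventions of Remark \ref{convention} agree. So the example contradicts \cite[Theorem 3.5]{HY}. No other garbling can help: since $y^1=\theta$, the absolute continuity condition for $z^1$ given $\omega_0$ says precisely that $\tau^1$ is dominated.

The proof in \cite{HY} fails in its Step 2. Lusin's theorem is applied there to the kernels under the unperturbed law, and the resulting sets are then taken to have large probability under the perturbed laws too. In our example, $p^2$ is continuous on the closed set $\{u^1=\theta\}$. This set has probability one under the optimal policy and probability zero under every perturbed law.

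\section{Which Sequential Problems Are Nearly Static Reducible}

\subsection{Assumptions and supporting results}

The following is our only standing assumption.

\begin{itemize}
\item[(G)] There are a constant $\kappa>0$, a $P$-integrable Borel function $w_0:\Omega_0\to[0,\infty)$, and Borel functions $w_i:\U^i\to[0,\infty)$ bounded on compact sets, such that
\[
\kappa\sum_{i=1}^Nw_i(u^i)-w_0(\omega_0)\ \le\ c(h_N)\ \le\ w_0(\omega_0)+\sum_{i=1}^Nw_i(u^i).
\]
\end{itemize}

A bounded cost satisfies (G) with $w_0=\|c\|_\infty$ and $w_i=0$. If $E|\omega_0|^2<\infty$, so does a nonnegative quadratic form in $(\omega_0,u^1,\dots,u^N)$ that is positive definite in the actions; take suitable multiples of $|\omega_0|^2$ and $|u^i|^2$. Under (G), every finite-action policy has finite cost.

We need three lemmas. The first bounds the perturbed problem from below. It is a rejection-sampling form of the channel simulation idea in \cite{HJMR,LE}.

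\begin{lemma}\label{lower}
For every dominated garbling $\tau$, we have $J^*_\tau\ge\Jc$.
\end{lemma}

\begin{proof}
Consider one channel, with density $f(y,z)$ with respect to $Q$. For $l\ge1$ put
\[
f_l=\min\{(f-l+1)^+,1\},\qquad \alpha_l(y)=\int f_l(y,z)\,Q(dz).
\]
Then $\sum_lf_l=f$ and $\sum_l\alpha_l(y)=1$. Let $\xi=(R_0,Z_1,R_1,Z_2,R_2,\dots)$ have independent entries, with $Z_k\sim Q$ and $R_k$ uniform on $(0,1)$. Given $y$, let $l$ be the least index with $\alpha_1(y)+\dots+\alpha_l(y)\ge R_0$. Set $q(y,\xi)=Z_k$ for the least $k\ge1$ with $R_k\le f_l(y,Z_k)$, and $q(y,\xi)=Z_1$ if there is no such $k$. The map $q$ is Borel, and for every $y$ and every Borel set $B$,
\[
\Pr\big(q(y,\xi)\in B\big)=\sum_{l:\,\alpha_l(y)>0}\alpha_l(y)\sum_{k\ge1}(1-\alpha_l(y))^{k-1}\int_Bf_l(y,z)\,Q(dz)=\int_Bf(y,z)\,Q(dz).
\]
For fixed $\xi$, the range of $q(\cdot,\xi)$ lies in the countable set $\{Z_1,Z_2,\dots\}$.

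Do this for each channel, with $\xi^1,\dots,\xi^N$ independent of one another and of the randomness that generates $\omega_0$ and realizes the kernels $p^i$. Since $\xi^i$ is independent of $(g_i,z^1,\dots,z^{i-1})$, setting $z^i=q^i(y^i,\xi^i)$ realizes the perturbed system. Let $\gamma$ be a deterministic policy. Conditionally on $(\xi^1,\dots,\xi^N)$, the system is the unperturbed one under the policy
\[
u^i=\gamma^i\big((q^j(y^j,\xi^j))_{j\in I_i}\big),
\]
which is countable-action. Its cost is at least $\Jc$. Integrating over the $\xi^i$ gives $J_\tau(\gamma)\ge\Jc$.
\end{proof}

The second lemma says that regular policies tolerate small noise, however irregular the kernels are.

\begin{lemma}\label{upper}
Assume (G). If every component of $\gamma$ is regular and $(\tau_m)$ is vanishing, then $J_{\tau_m}(\gamma)\to J(\gamma)$.
\end{lemma}

\begin{proof}
For $a\in A:=\prod_iA^i$, let $P^a$ be the law of $h_N$ when the actions are held at $a$. It does not depend on the garbling, and $c$ is $P^a$-integrable by (G). Splitting the expected cost according to the actions taken gives
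\[
J_{\tau_m}(\gamma)=\sum_{a\in A}\int c\,\Phi^a_m\,dP^a,\qquad
\Phi^a_m(y^1,\dots,y^N):=\int\prod_{i}\gamma^i(\{a^i\}|z^{I_i})\prod_j\tau^j_m(dz^j|y^j).
\]
The same formula holds for $J(\gamma)$ with $\Phi^a=\prod_i\gamma^i(\{a^i\}|y^{I_i})$. The product of the measures $\tau^j_m(\cdot|y^j)$ converges weakly to the point mass at $(y^1,\dots,y^N)$, so $\Phi^a_m\to\Phi^a$ pointwise. As $0\le\Phi^a_m\le1$ and $A$ is finite, dominated convergence applies.
\end{proof}

The third lemma makes one DM regular when all later DMs already are. Fix $i$ and regular $\gamma^{i+1},\dots,\gamma^N$. Define the costs-to-go by $V_N=c$ and
\begin{equation}\label{recursion}
V_{j-1}(h_{j-1})=\int\sum_{a\in A^j}V_j(h_{j-1},s^j,a)\,\gamma^j(\{a\}|y^{I_j})\,p^j(ds^j|h_{j-1}),\qquad i<j\le N.
\end{equation}
By (G), there is a finite constant $C$ with
\begin{equation}\label{envelope}
0\le V_i(g_i,u)\le\rho_i(g_i)+w_i(u)+C,\qquad \rho_i(g_i):=w_0(\omega_0)+\sum_{j<i}w_j(u^j).
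\end{equation}

Suppose now that $\gamma^{i+1},\dots,\gamma^N$ belong to a policy $\gamma$ with $J(\gamma)<\infty$. Under $\gamma$, let $\lambda$ be the law of $y^{I_i}$, and let $\pi(\cdot|\by)$ be the conditional law of $g_i$ given $y^{I_i}=\by$. Both depend only on $\gamma^1,\dots,\gamma^{i-1}$. The left inequality in (G) shows that $\rho_i$ is integrable under $\gamma$. After a change on a $\lambda$-null set, we may thus assume that $\rho_i$ is $\pi(\cdot|\by)$-integrable for every $\by$. Put
\[
W(\by,u)=\int V_i(g,u)\,\pi(dg|\by).
\]
This function is finite and Borel, and $W(\cdot,u)\in L^1(\lambda)$ for each $u$. If DM $i$ alone switches to a kernel $\beta$, the cost becomes
\begin{equation}\label{switch}
J(\gamma^{-i},\beta)=\iint W(\by,u)\,\beta(du|\by)\,\lambda(d\by).
\end{equation}

Choose a countable set $\{a_1,a_2,\dots\}\subset\U^i$ that minimizes $\int\inf_kW(\cdot,a_k)\,d\lambda$; the union of a minimizing sequence of sets will do. Let $\uW=\inf_kW(\cdot,a_k)$. Adding a point to the set cannot lower the integral, so
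\begin{equation}\label{essinf}
\text{for every }v\in\U^i,\qquad W(\by,v)\ge\uW(\by)\quad\text{for }\lambda\text{-almost every }\by.
\end{equation}
That is, $\uW$ is the essential infimum of the functions $W(\cdot,v)$. The null set in (\ref{essinf}) depends on $v$, and $\uW$ may exceed the pointwise infimum.

\begin{lemma}\label{replace}
In this setting, for every $\epsilon>0$ there is a regular $\beta$ with $J(\gamma^{-i},\beta)\le\int\uW\,d\lambda+\epsilon$.
\end{lemma}

\begin{proof}
Let $t=\epsilon/4$ and $W_k=W(\cdot,a_k)$. By dominated convergence, there is an $n$ with $\int\min_{k\le n}W_k\,d\lambda\le\int\uW\,d\lambda+t$. Choose bounded continuous functions $\psi_1,\dots,\psi_n$ on $\prod_{j\in I_i}\Z^j$ such that $e:=\sum_{k\le n}|\psi_k-W_k|$ has $\int e\,d\lambda\le t$. Let $\beta(\cdot|\by)$ select $a_k$, $k\le n$, with probability proportional to
\[
\big(t+\min_{l\le n}\psi_l(\by)-\psi_k(\by)\big)^+ .
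\]
These weights are continuous and their sum is at least $t$, so $\beta$ is regular. Wherever the $k$th weight is positive, $W_k\le\min_{l\le n}W_l+t+2e$. Now integrate and use (\ref{switch}).
\end{proof}

Finally, we recall a theorem of Mycielski. It is stated in \cite{Myc} for Lebesgue measure, and the form below follows from the isomorphism theorem for measures \cite[Theorem 17.41]{Kec}.

\begin{theorem}[Mycielski \cite{Myc}]\label{myc}
Let $\nu$ be a nonatomic probability measure on a Borel space $B$, and let $R\subset B\times B$ be a Borel set with $(\nu\otimes\nu)(R)=0$. Then there is an uncountable Borel set $D\subset B$ such that $(\by,\by')\notin R$ for all distinct $\by,\by'\in D$.
\end{theorem}

\subsection{The Small-Noise Limit for Measurable Kernels and Costs}

We come to the main result.

\begin{theorem}\label{limit}
Assume (G). Then $J^*_\tau\ge\Jf$ for every dominated garbling $\tau$, and
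\[
\lim_{m\to\infty}J^*_{\tau_m}=\Jf=\Jc=\Jr
\]
for every vanishing sequence of dominated garblings. In particular, the following are equivalent:
\begin{itemize}
\item[(a)] the problem is nearly static reducible;
\item[(b)] $J^*_{\tau_m}\to J^*$ for every vanishing sequence of dominated garblings;
\item[(c)] $\Jf=J^*$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof program.} Lemmas \ref{lower} and \ref{upper} place all limit points between $\Jc$ and $\Jr$. We show that these two numbers agree by making the DMs regular from last to first. In this order, no replacement disturbs the law of the information of a DM still to be treated.

\begin{proof}
\textbf{Step 1.} Let $\epsilon>0$, and let $\gamma$ be a deterministic countable-action policy of finite cost. Suppose that the components after $i$ have been replaced by regular ones and that the cost is still finite. Form $\lambda$, $W$ and $\uW$ for this current policy. Since $\gamma^i$ has countable range, (\ref{essinf}) gives $W(\by,\gamma^i(\by))\ge\uW(\by)$ almost everywhere. By (\ref{switch}), the current cost is at least $\int\uW\,d\lambda$. So Lemma \ref{replace} replaces $\gamma^i$ by a regular kernel at an extra cost of at most $\epsilon$.

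Doing this for $i=N,\dots,1$ gives $\Jr\le J(\gamma)+N\epsilon$. Hence $\Jr\le\Jc$, and by (\ref{chain}) we have $\Jc=\Jf=\Jr$.

\textbf{Step 2.} Lemma \ref{lower} now gives $J^*_\tau\ge\Jf$ for dominated $\tau$. Lemma \ref{upper} gives $\limsup_mJ^*_{\tau_m}\le J(\gamma)$ for every regular $\gamma$, so $\limsup_mJ^*_{\tau_m}\le\Jr=\Jf$. Vanishing dominated sequences always exist, so the infimum of $J^*_\tau$ over dominated $\tau$ is $\Jf$. The equivalences follow.
\end{proof}

Solutions of the perturbed problem can be carried back. By the proof of Lemma \ref{lower}, a deterministic policy for it, combined with a suitable fixed value of $(\xi^1,\dots,\xi^N)$, is a deterministic policy for the original problem with no larger cost.

\subsection{The Source and the Size of the Gap}

In Proposition \ref{counter}, DM 1 is rewarded for hitting one of uncountably many targets exactly, and a near miss earns no part of the reward. We show that every gap arises in this way.

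\begin{definition}\label{lock}
Let $\delta>0$. A \emph{$\delta$-lock} for DM $i$ consists of regular $\gamma^{i+1},\dots,\gamma^N$, an uncountable compact set $K\subset\U^i$, and a kernel $u\mapsto\mu_u(dg_i)$ from $K$ to histories, with $\int\rho_i\,d\mu_u<\infty$ for each $u$, such that
\begin{equation}\label{lockineq}
\int V_i(g,v)\,\mu_u(dg)\ \ge\ \int V_i(g,u)\,\mu_u(dg)+\delta\qquad\text{for all distinct }u,v\in K.
\end{equation}
Let $\Delta_i$ be the supremum of all $\delta$ for which DM $i$ has a $\delta$-lock, and let $\Delta_i=0$ if there is none.
\end{definition}

\begin{theorem}\label{gap}
Assume (G). Then
\begin{equation}\label{gapbound}
0\le\Jf-J^*\le\Delta_1+\dots+\Delta_N .
\end{equation}
The bound is sharp in two senses.
\begin{itemize}
\item[(a)] For any $\delta_1,\dots,\delta_N\ge0$, there is a problem with bounded cost, $\Delta_i=\delta_i$ for all $i$, and $\Jf-J^*=\sum_i\delta_i$.
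\item[(b)] Let $N=1$ and let $c=c(\omega_0,u^1)$ be any bounded Borel cost. Then $\Delta_1$ is the supremum of $\Jf-J^*$ over all priors, all measurement spaces and kernels, and all restrictions of the action space to compact subsets.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We may assume that every $\Delta_i$ is finite. Let $\gamma$ have finite cost, with $\gamma^i$ deterministic and $\gamma^{i+1},\dots,\gamma^N$ regular. We claim that
\begin{equation}\label{claim}
\uW(\by)\le W(\by,\gamma^i(\by))+\Delta_i\qquad\text{for }\lambda\text{-almost every }\by.
\end{equation}
Otherwise, for some $\delta>\Delta_i$, the set
\[
B=\{\by:\ W(\by,\gamma^i(\by))+\delta\le\uW(\by)\}
\]
has positive measure. Let $\nu$ be $\lambda$ conditioned on $B$, and let
\[
R=\{(\by,\by')\in B\times B:\ W(\by,\gamma^i(\by'))<\uW(\by)\}.
\]
For each fixed $\by'$, the section of $R$ is null by (\ref{essinf}). Hence $(\nu\otimes\nu)(R)=0$. Since $R$ contains the diagonal of $B\times B$, the measure $\nu$ has no atoms. Theorem \ref{myc} gives an uncountable Borel set $D\subset B$ with
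\[
W(\by,\gamma^i(\by'))\ \ge\ \uW(\by)\ \ge\ W(\by,\gamma^i(\by))+\delta\qquad\text{for all distinct }\by,\by'\in D.
\]
In particular, $\gamma^i$ is injective on $D$. So $\gamma^i(D)$ is an uncountable Borel set and the inverse map $\chi:\gamma^i(D)\to D$ is Borel \cite[Corollary 15.2]{Kec}. This set contains an uncountable compact set $K$ \cite[Theorem 13.6]{Kec}. With $\mu_u=\pi(\cdot|\chi(u))$, the last display gives (\ref{lockineq}). We have found a $\delta$-lock with $\delta>\Delta_i$, a contradiction.

\textbf{Step 2.} By (\ref{switch}), (\ref{claim}) and Lemma \ref{replace}, $\gamma^i$ can be replaced by a regular kernel at an extra cost of at most $\Delta_i+\epsilon$. Start from any deterministic policy $\gamma$ of finite cost and do this for $i=N,\dots,1$. The result is $\Jf\le J(\gamma)+\sum_i\Delta_i+N\epsilon$, which proves (\ref{gapbound}).

\textbf{Step 3.} For (a), let $\omega_0$ be uniform on $[0,1]$, $\U^i=[0,1]$, $y^i=\omega_0$ and $c=\sum_i\delta_i1_{\{u^i\ne\omega_0\}}$. Then $J^*=0$ and $\Jf=\sum_i\delta_i$. Changing $u^i$ changes $V_i$ by at most $\delta_i$, so $\Delta_i\le\delta_i$. Equality follows from (\ref{gapbound}).

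For (b), we have $V_1=c(\omega_0,u^1)$. So $\Delta_1$ does not depend on the prior or the measurement, and it cannot grow when the action space shrinks. By (\ref{gapbound}), the supremum is at most $\Delta_1$. Conversely, given a $\delta$-lock, take $K$ as the action space. Draw $y^1$ from a nonatomic law on $K$, and draw $\omega_0$ from the $\Omega_0$-marginal of $\mu_{y^1}$. A finite-action policy has $u^1\ne y^1$ almost surely. By (\ref{lockineq}), it costs at least $\delta$ more than the policy $u^1=y^1$.
\end{proof}

\subsection{Continuity in One Action at a Time}

Each of the following conditions on DM $i$ rules out a lock.

\begin{itemize}
\item[(C1)] $\U^i$ is countable.
\item[(C2)] For fixed $g_i$ and fixed $u^{i+1},\dots,u^N$, the cost $c$ is upper semicontinuous in $(u^i,s^{i+1},\dots,s^N)$, and each $p^j$, $j>i$, is weakly continuous in $(u^i,s^{i+1},\dots,s^{j-1})$.
\item[(C3)] With all other arguments fixed, $c$ is upper semicontinuous in $u^i$, and $p^j(B|h_{j-1})$ is continuous in $u^i$ for each $j>i$ and each Borel set $B$.
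\item[(C4)] $\U^i\subset\R$, and (C2) or (C3) holds whenever $u^i$ is restricted to a subset of $\U^i$ consisting of a decreasing sequence and its limit.
\end{itemize}

\begin{theorem}\label{positive}
Assume (G), and assume that each DM satisfies one of (C1)--(C4), not necessarily the same one. Then $\Jf=J^*$, and $J^*_{\tau_m}\to J^*$ for every vanishing sequence of dominated garblings.
\end{theorem}

\begin{proof}
By Theorems \ref{limit} and \ref{gap}, it suffices to show that no DM has a lock. This is clear under (C1). In the other cases, suppose that DM $i$ has a $\delta$-lock on $K$.

\textbf{Step 1.} Since $K$ is uncountable, it contains a point $u$ and points $v_n\ne u$ with $v_n\to u$. Under (C4) we take the sequence decreasing. This is possible because a subset of $\R$ has only countably many points that are isolated from the right. So (C2) or (C3) holds with $u^i$ restricted to the compact set $S=\{u,v_1,v_2,\dots\}$.

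\textbf{Step 2.} Fix $g_i$. We show that $V_i(g_i,\cdot)$ is upper semicontinuous on $S$. By (G), the functions in (\ref{recursion}) are bounded for this $g_i$ when $u^i\in S$ and $u^j\in A^j$ for $j>i$.

Under (C2), we check by downward induction on $j$ that $V_j$ is upper semicontinuous in $(u^i,s^{i+1},\dots,s^j)$, for fixed later actions. This holds for $j=N$. If it holds for $j$, the integrand in (\ref{recursion}) is upper semicontinuous, because $\gamma^j$ is regular. Integration of a bounded upper semicontinuous function against a weakly continuous kernel gives an upper semicontinuous function \cite[Proposition 7.31]{BS}. So it holds for $j-1$.

Under (C3), the same induction shows that $V_j$ is upper semicontinuous in $u^i$ alone. It uses the following fact. If probability measures $\nu_n$ converge to $\nu$ setwise, and $\varphi_n$ are uniformly bounded with $\limsup_n\varphi_n\le\varphi$, then
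\[
\limsup_n\int\varphi_n\,d\nu_n\le\inf_M\int\sup_{k\ge M}\varphi_k\,d\nu\le\int\varphi\,d\nu.
\]

\textbf{Step 3.} By (\ref{envelope}), the functions $V_i(\cdot,v_n)$ are bounded by the $\mu_u$-integrable function $\rho_i+\sup_Sw_i+C$. Fatou's lemma and Step 2 give
\[
\limsup_n\int V_i(g,v_n)\,\mu_u(dg)\le\int V_i(g,u)\,\mu_u(dg).
\]
This contradicts (\ref{lockineq}).
\end{proof}

\begin{remark}
Under (G), Theorem \ref{positive} covers the following models, with no convexity assumption.
\begin{itemize}
\item[(a)] Continuous costs with weakly continuous kernels, as in \cite[Theorem 3.4]{HY}, by (C2).
\item[(b)] The intrinsic model with $\eta^j$ continuous, and $c(\omega_0,u^1,\dots,u^N)$ upper semicontinuous, in each action separately, by (C2). Only measurability in $\omega_0$ is needed. This includes linear-quadratic teams with any information structure and with degenerate noise.
\item[(c)] POMDPs whose transition kernel is setwise continuous, and whose stage cost is upper semicontinuous, in the action, by (C3). The dependence on the state, and the channel from state to measurement, may be arbitrary Borel.
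\item[(d)] Quantized sensors such as $y^2=\lfloor\omega_0+u^1\rfloor$, in a two-stage problem with scalar actions and a cost upper semicontinuous in the actions, by (C4).
\end{itemize}
\end{remark}

\begin{remark}
The joint continuity in (C2) cannot be replaced by separate continuity. Let $\psi(r,t)=2rt/(r^2+t^2)$ with $\psi(0,0)=0$, which is separately continuous. With $(\theta,b)$ as in Proposition \ref{counter} and actions in $[0,1]$, take $y^1=\theta$, $y^2=u^1$, $y^3=b(1-\psi(u^1-\theta,y^2-\theta))$ and $c=|u^3-b|$. Then $y^3=b1_{\{u^1=\theta\}}$, so $J^*=0$ and $\Jf=1/2$.

Nor can (G) simply be dropped from Theorem \ref{positive}. Let $y^1=\theta$ and $c=\zeta|u^1-\theta|$, where $\zeta\ge0$ is independent of $\theta$ and has infinite mean. Then $J^*=0$, while $J^*_\tau=\infty$ for every dominated $\tau$.
\end{remark}

\section{Infinite Horizons and Continuous Time}\label{ext}

\subsection{Discounted Costs}

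\begin{corollary}
Let there be infinitely many DMs, with cost $\sum_{i\ge1}c_i(h_i)$, where the $c_i\ge0$ are Borel and $\sum_i\|c_i\|_\infty<\infty$. Then $J^*_\tau\ge\Jf$ for every dominated $\tau$, and $J^*_{\tau_m}\to\Jf$ for every vanishing dominated sequence. If every finite truncation satisfies the hypotheses of Theorem \ref{positive}, then $\Jf=J^*$.
\end{corollary}

\begin{proof}
Truncation after stage $N$ changes each of $J^*$, $\Jf$ and $J^*_\tau$ by at most $\sum_{i>N}\|c_i\|_\infty$, uniformly in $\tau$. Apply Theorems \ref{limit} and \ref{positive} to the truncation and let $N\to\infty$.
\end{proof}

\subsection{Decentralized Control of Diffusions}

Let $n$ agents choose $U_t=(U^1_t,\dots,U^n_t)$ in a product of Borel spaces. On $[0,T]$, the state and the $L$ sensor signals obey
\[
dX_t=F(X_t,U_t)\,dt+\sigma(X_t,U_t)\,dB^0_t,\qquad Z^l_t=\int_0^t\phi^l(X_s)\,ds+\epsilon B^l_t,\quad 1\le l\le L.
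\]
Here $X_t\in\R^d$, and $X_0$ and the standard Brownian motions $B^0,\dots,B^L$ are independent. Agent $k$ reads the signals $Z^l$ with $l$ in a given set $S_k$. The cost is $\mathcal C=\int_0^T\ell(X_t,U_t)\,dt+\ell_T(X_T)$, with $\ell,\ell_T\ge0$.

For $\epsilon>0$ we use the reference probability formulation. Under $P_{\mathrm{ref}}$, the variables $X_0$, $B^0$ and $Z/\epsilon$ are independent, and the last two are standard Brownian motions. Each $U^k$ is progressively measurable for the filtration of $(Z^l)_{l\in S_k}$. Let $v_\epsilon$ be the infimum of $E_{\mathrm{ref}}[G\,\mathcal C]$ over such controls, where
\[
G=\exp\Big(\epsilon^{-2}\int_0^T\phi(X_t)\cdot dZ_t-\tfrac12\epsilon^{-2}\int_0^T|\phi(X_t)|^2dt\Big).
\]

For $\epsilon=0$ there is no such change of measure, and a general feedback law need not define a solution. We therefore use \emph{sampled policies}. Such a policy has a finite grid $\Pi=\{0=t_0<\dots<t_M=T\}$, and on $[t_r,t_{r+1})$ each agent applies a Borel function of its signals up to $t_r$. For $\epsilon\ge0$, let $v^\Pi_\epsilon$ be the optimal cost over sampled policies on $\Pi$, and define $v_0=\inf_\Pi v_0^\Pi$.

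\begin{theorem}\label{diffusion}
Let $F$, $\sigma$, $\phi$, $\ell$ and $\ell_T$ be bounded and continuous, and let $F$ and $\sigma$ be Lipschitz in the state, uniformly in the action. The matrix $\sigma$ may be degenerate. Then $v_\epsilon\ge v_0$ for all $\epsilon>0$, and $v_\epsilon\to v_0$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We show that $v_\epsilon=\inf_\Pi v^\Pi_\epsilon$ for fixed $\epsilon>0$. Results of this kind appear in \cite{PY,DPY}; we give the short argument under our hypotheses.

Let $U$ be an admissible control. Rounding to the first points of a dense sequence approximates $U^k$ pointwise by admissible controls with finitely many values. For such a control, approximate each indicator $1_{\{U^k_t=a\}}$ in $L^2(dt\otimes P_{\mathrm{ref}})$ by simple processes adapted to the filtration of agent $k$ \cite[Lemma 3.2.4]{KS}, and play the value $a$ whose approximant is largest. After passing to a grid common to all agents, we obtain sampled policies $U^{(j)}\to U$ in $dt\otimes P_{\mathrm{ref}}$-measure.

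By the inequalities of Doob and Gronwall, the corresponding states satisfy
\[
E_{\mathrm{ref}}\sup_{t\le T}|X^{(j)}_t-X_t|^2\le C\,E_{\mathrm{ref}}\int_0^T\big|(F,\sigma)(X_t,U^{(j)}_t)-(F,\sigma)(X_t,U_t)\big|^2dt\ \longrightarrow\ 0.
\]
Hence $\mathcal C^{(j)}\to\mathcal C$ and $G^{(j)}\to G$ in probability. The densities all have mean one, so they converge in $L^1$. The costs are uniformly bounded, so $E_{\mathrm{ref}}[G^{(j)}\mathcal C^{(j)}]\to E_{\mathrm{ref}}[G\,\mathcal C]$.

\textbf{Step 2.} Fix $\Pi$. The noiseless sampled problem is a sequential problem with $\omega_0=X_0$, as follows. At each $t_r$ with $r\ge1$ there is one stage for each sensor, with a trivial action. The first of these stages draws, as its hidden state, the path of $X$ on $[t_{r-1},t_r]$. The measurement of sensor $l$ is the path $t\mapsto\int_{t_{r-1}}^t\phi^l(X_s)\,ds$. It lies in the set of $\|\phi^l\|_\infty$-Lipschitz paths starting at zero, which is closed in $C[t_{r-1},t_r]$. For $r<M$ there follows one stage for each agent, who reads the earlier measurements of its own sensors and acts.

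The estimate of Step 1, applied to constant controls and with varying initial states, shows that the kernels are weakly continuous. The cost is bounded and continuous. So (G) and (C2) hold.

The channels that add $\epsilon$ times a Brownian path to these measurements are dominated, by the Cameron--Martin theorem, and they are vanishing as $\epsilon\to0$. By Girsanov's theorem, under $G\,dP_{\mathrm{ref}}$ the pair $\big(B^0,\ \epsilon^{-1}(Z-\int_0^\cdot\phi(X_s)\,ds)\big)$ is a standard Brownian motion independent of $X_0$. Under a sampled policy, this pair and $X_0$ determine $(X,Z)$, one interval at a time. Thus the perturbed sequential problem has optimal cost $v^\Pi_\epsilon$. Theorems \ref{limit} and \ref{positive} give $v_\epsilon^\Pi\ge v_0^\Pi$ and $v_\epsilon^\Pi\to v_0^\Pi$.

\textbf{Step 3.} Taking infima over $\Pi$ gives $v_\epsilon\ge v_0$. For every $\Pi$ we also have $\limsup_{\epsilon\to0}v_\epsilon\le\lim_{\epsilon\to0}v^\Pi_\epsilon=v^\Pi_0$. Hence $v_\epsilon\to v_0$.
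\end{proof}

\section{Discussion and Conclusion}

For finite-horizon problems satisfying (G), the least loss at which dominated noise can make the measurements independent is exactly the loss from using finitely many actions. Continuity of the cost does not make this loss zero, because a discontinuous sensor can reward an exact match with information. The loss is zero when no DM has a lock, and in particular under the conditions of Theorem \ref{positive}.

The results give no rate of convergence, and Theorem \ref{diffusion} does not compare $v_0$ with other solution concepts for noiseless feedback. Moreover, Theorem \ref{limit} does not extend to the long-run average cost without further hypotheses. To see this, let $\theta$ be uniform on $[0,1]$, let every DM read only $y^1=\theta$, and charge DM $i$ one unit unless it names the $i$th binary digit $d_i(\theta)$. Policies with two actions achieve zero cost. After a dominated channel with density $f$, the least error probability of DM $i$ is
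\[
\frac12-\frac12\int\Big|\int_0^1(-1)^{d_i(\theta)}f(\theta,z)\,d\theta\Big|\,Q(dz).
\]
This tends to $1/2$, since the Rademacher coefficients of an integrable function tend to zero. It would be of interest to know which ergodicity conditions restore the theorem for average costs, the setting of \cite{Bor}.

\begin{thebibliography}{99}

\bibitem{BS} {\sc D.~P. Bertsekas and S.~E. Shreve}, {\em Stochastic Optimal Control: The Discrete Time Case}, Academic Press, New York, 1978.

\bibitem{Bor} {\sc V.~S. Borkar}, {\em Average cost dynamic programming equations for controlled Markov chains with partial observations}, SIAM J. Control Optim., 39 (2000), pp.~673--681.

\bibitem{BDK} {\sc C.~Brizzi, L.~De Pascale, and A.~Kausamo}, {\em A regularized transportation cost stemming from entropic approximation}, arXiv:2501.03906, 2025.

\bibitem{DKY} {\sc Y.~E. Demirci, A.~D. Kara, and S.~Y\"uksel}, {\em Sensitivity to information channel and model perturbations in partially observable stochastic control}, arXiv:2508.10658, 2025.

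\bibitem{DPY} {\sc Y.~E. Demirci, S.~Pradhan, and S.~Y\"uksel}, {\em Near optimal finite model POMDP approximation of controlled diffusion with partial information}, arXiv:2610.28377, 2026.

\bibitem{FP} {\sc W.~H. Fleming and E.~Pardoux}, {\em Optimal control for partially observed diffusions}, SIAM J. Control Optim., 20 (1982), pp.~261--285.

\bibitem{HJMR} {\sc P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan}, {\em The communication complexity of correlation}, IEEE Trans. Inform. Theory, 56 (2010), pp.~438--449.

\bibitem{HY2} {\sc I.~Hogeboom-Burr and S.~Y\"uksel}, {\em Continuity properties of value functions in information structures for zero-sum and general games and stochastic teams}, arXiv:2109.11035, 2021.

\bibitem{HY} {\sc I.~Hogeboom-Burr and S.~Y\"uksel}, {\em Sequential stochastic control (single or multi-agent) problems nearly admit change of measures with independent measurements}, arXiv:2111.15120, 2021. Statements and numbering refer to the arXiv version.

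\bibitem{KS} {\sc I.~Karatzas and S.~E. Shreve}, {\em Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, New York, 1991.

\bibitem{Kec} {\sc A.~S. Kechris}, {\em Classical Descriptive Set Theory}, Springer, New York, 1995.

\bibitem{LE} {\sc C.~T. Li and A.~El Gamal}, {\em Strong functional representation lemma and applications to coding theorems}, IEEE Trans. Inform. Theory, 64 (2018), pp.~6967--6978.

\bibitem{Myc} {\sc J.~Mycielski}, {\em Algebraic independence and measure}, Fund. Math., 61 (1967), pp.~165--169.

\bibitem{Nutz} {\sc M.~Nutz}, {\em Introduction to Entropic Optimal Transport}, lecture notes, Columbia University, 2021.

\bibitem{PY} {\sc S.~Pradhan and S.~Y\"uksel}, {\em Controlled diffusions under full, partial and decentralized information: Existence of optimal policies and discrete-time approximations}, arXiv:2311.03254, 2023.

\bibitem{SYL16} {\sc N.~Saldi, S.~Y\"uksel, and T.~Linder}, {\em Near optimality of quantized policies in stochastic control under weak continuity conditions}, arXiv:1410.6985, 2014.

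\bibitem{SYL17} {\sc N.~Saldi, S.~Y\"uksel, and T.~Linder}, {\em Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control}, IEEE Trans. Automat. Control, 62 (2017), pp.~2360--2373.

\bibitem{Wit75} {\sc H.~S. Witsenhausen}, {\em The intrinsic model for discrete stochastic control: Some open problems}, Lecture Notes in Econom. and Math. Systems, 107 (1975), pp.~322--335.

\bibitem{Wit88} {\sc H.~S. Witsenhausen}, {\em Equivalent stochastic control problems}, Math. Control Signals Systems, 1 (1988), pp.~3--11.

\bibitem{YB} {\sc S.~Y\"uksel and T.~Ba\c{s}ar}, {\em Stochastic Teams, Games, and Control under Information Constraints}, Birkh\"auser, Cham, 2024.

\bibitem{YL} {\sc S.~Y\"uksel and T.~Linder}, {\em Optimization and convergence of observation channels in stochastic control}, SIAM J. Control Optim., 50 (2012), pp.~864--887.

\end{thebibliography}

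\end{document}
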